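# Networked Bandits with Cascading Linear Payoffs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the networked bandits of Fang and Tao, selecting a user collects the payoffs of that user and her relations, each linear in $d$ features. They left open the case in which invoked users invoke others in turn and payoffs arrive late. We determine the minimax regret of this problem over long horizons $T$, up to logarithmic factors. Suppose that there are $K$ users, that user $u$ has $m_u\ge2$ followers, and that every relation has its own coefficient vector. For $d\ge 3\log_2K$ the minimax regret is

$$\tilde\Theta\Big(K\sqrt{dT\textstyle\sum_u\sqrt{m_u}}\Big).$$

On an unknown network this is $K^{7/4}\sqrt{dT}$, strictly between the rates suggested by counting users and by counting parameters. If the coefficient vectors belong to users and $d\ge6$, the rate is $K^{3/2}\sqrt{dT}$. It is the same for networks that change every round and for a fixed undirected planar network of maximum degree three. One polynomial-time algorithm attains all these rates, and delays cost only an additive term.

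**Keywords:** Networked bandits; cascades; contextual influence maximization; minimax regret

## 1. INTRODUCTION

A bandit learner repeatedly chooses an arm and sees only the consequences of its own choice. Fang and Tao [8] observed that the arms of a social network are linked: content posted to one user is also seen by her relations. They gave each of $K$ users a coefficient vector in $\mathbb R^d$, summed the payoffs over the selected neighborhood, and proved a regret bound of $\tilde O(Kd\sqrt T)$.

The process that motivated them does not stop after one step. A user who likes the content reposts it, and her followers may do the same. Their closing section asks about such chains of invocation, about the resulting delays, and about the role of hubs.

Chains change the problem substantially. The invoked set now depends on the unknown coefficients, and the expected payoff is a polynomial of high degree in them. A single like can decide whether a constant fraction of the network is reached.

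We study two models. In the *user model*, each user has a coefficient vector, as in [8]. In the *relation model*, each follower relation has one. The relation model includes unknown networks, since an absent relation has coefficient zero. Table 1 summarizes the results.

| Setting | General-purpose bound [10] | Minimax regret (this paper) |
|---|---|---|
| User model | $K^{2}\sqrt{dT}$ | $K^{3/2}\sqrt{dT}$ |
| Relation model, $\Delta$ followers each | $K^{2}\Delta^{1/2}\sqrt{dT}$ | $K^{3/2}\Delta^{1/4}\sqrt{dT}$ |
| Relation model, unknown network | $K^{5/2}\sqrt{dT}$ | $K^{7/4}\sqrt{dT}$ |

Table 1: Rates up to logarithmic factors, for $T$ at least polynomial in $K$, $d$ and the delay.

The fourth root arises as follows. Let a user have $g^2$ followers, arranged in $g$ rows of $g$. For each kind of content, only one row can carry the cascade further, and each of its members responds with probability about $1/g$. A round with that content measures the total probability of the row with constant variance. Other rounds also reveal the row, but there its probabilities are of constant order, so the variance is $g$. These rounds are only $g$ times as numerous, so they help by just a constant factor. The user therefore poses $g$ separate learning problems. Smaller rows would be learned from the other rounds, and larger rows would be fewer.

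We make three contributions. First, we give an algorithm whose regret charges every user only the square root of her number of followers (Theorem 3). It requires no monotonicity, smoothness or acyclicity of the cascade. Second, we prove a matching lower bound for every sequence of degree bounds (Theorem 4). Third, we show that six features make a fixed undirected network as hard as a changing one in the user model (Theorem 5).

## 2. RELATED WORK

The algorithm of [8] uses the confidence sets of Abbasi-Yadkori et al. [1]. For finitely many arms and contexts fixed in advance, Auer [3] and Chu et al. [7] improved the dependence on dimension from $d$ to $\sqrt d$ by sorting rounds into levels. We use their levels and their assumption on the contexts. Jin [13] studies linear bandits without that assumption.

The relation model is the independent cascade model [14] with content-dependent probabilities. It contains the topic-aware model of Barbieri et al. [4]. Online learning of cascades was developed in [5, 21], with linear features in [22] and variance-adaptive bounds in [17].

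The closest work is that of Liu et al. [16] on contextual bandits with triggered arms. Their bounds are proportional to the total parameter dimension times a smoothness constant, which is at least of order $K$ here. With $m$ coefficient vectors this gives at best $\tilde O(Kmd\sqrt T)$. The reduction of Foster and Rakhlin [10], applied to a net of the parameters, gives the $\tilde O(K\sqrt{KmdT})$ shown in Table 1. For adversarial edges without contexts, Khim et al. [15] proved lower bounds of order $K^{3/2}\sqrt T$ on directed networks and $K\sqrt T$ on undirected ones. We know of no earlier matching bounds for cascades with contexts.

Several of our tools are borrowed. The regression weights follow Zhou and Gu [23]. First-order correction with sample splitting is standard in semiparametric estimation [6], and inverting a matrix by an iteration on fresh samples appears in [2]. Lemma 1 is a form of the Hellinger chain rule used in [9]. Additive delay costs for generalized linear bandits are due to Howson et al. [12]. The amplifier in Section 6.2 is Valiant's [19], following Moore and Shannon [18].

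## 3. NETWORKED BANDITS WITH CASCADES

We use one formulation for both models. There are $m$ *coins*, partitioned into *bundles* $E_u$ of sizes $m_u\ge1$. Put

$$N=\sum_u\sqrt{m_u},\qquad \Delta=\max_u m_u .$$

At round $t$, bundle $u$ has a context $x_{u,t}\in\mathbb R^d$ with $\|x_{u,t}\|\le1$. Each coin $e\in E_u$ has an unknown vector $w_e$ with $\|w_e\|\le S$, where $S\ge1$ is known. Its outcome $y_{e,t}$ is Bernoulli with mean

$$p_{e,t}=x_{u,t}^\top w_e\in[0,1].$$

All outcomes are independent.

An arm is a known *rule*. It opens bundles one at a time, each at most once, and chooses the next bundle from the outcomes seen so far. Opening a bundle reveals all its coins. The rule eventually stops and pays an amount in $[0,B]$ determined by this *transcript*. We write $f(a,p)$ for the expected payoff of rule $a$ under probabilities $p$.

At round $t$ the learner sees the contexts and a set $\mathcal A_t$ of at most $m$ rules, and selects $a_t\in\mathcal A_t$. The transcript is available from round $t+D+1$ on, so $D=0$ means no delay. The contexts and the sets $\mathcal A_t$ are arbitrary but fixed in advance. The regret is

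$$\mathcal R_T=\mathbb E\sum_{t=1}^T\Big(\max_{a\in\mathcal A_t}f(a,p_t)-f(a_t,p_t)\Big).$$

It is at least the pseudo-regret against a fixed user considered in [8].

In both models an arm is a seed user, the payoff is the number of likes, and $B=K$.

- **User model.** Each user has one coin. The seed is exposed first. An exposed user likes the content if her coin is 1, and then exposes her neighbors in the current network $G_t$. Here $N=K$.
- **Relation model.** The bundle $E_u$ has one coin for each follower of $u$. The seed likes the content. When $u$ likes it, $E_u$ is opened, and each follower whose coin is 1 likes it too. This is the usual edge-level feedback. For an unknown network take $m_u=K-1$.

Throughout, $C$ and $c$ denote positive absolute constants. By appending a constant feature and rescaling, we may assume in the upper bound that no context is zero.

## 4. ALGORITHM

Let $L=C_1\log(2mdST)$ for a large absolute constant $C_1$, and set

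$$\beta^2=1000\,dL,\qquad \lambda=\frac1{mS^2},\qquad J=\lceil\log_2(\beta\sqrt m)\rceil,\qquad \Lambda=6\beta^2\sqrt\Delta .$$

The algorithm assigns rounds to *levels*. Within a level, each round receives a *fold* in $\{0,\dots,J\}$, and fold 0 is the *pilot*. Two properties are used in the analysis.

**(P1)** The fold is drawn uniformly and independently, after the level and the arm are chosen.

**(P2)** Whether a round has level $\ell$, and if so which arm is played, is decided using only the data of lower levels and the pilot of level $\ell$.

Levels alone would not give independence, because the set of opened bundles reveals the outcomes of other coins. This is why we need a separate pilot.

### 4.1 Estimating the coefficients

Fix a level and a round $t$. For $e\in E_u$ write $x_\tau=x_{u,\tau}$ and $x_e=x_{u,t}$. Define

$$V_e^{(j)}=\lambda I+\sum_\tau\frac{x_\tau x_\tau^\top}{\sigma_{e,\tau}^2},\qquad b_e^{(j)}=\sum_\tau\frac{x_\tau y_{e,\tau}}{\sigma_{e,\tau}^2}.$$

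The sums run over the rounds $\tau<t-D$ of this level and of fold $j$ in which $E_u$ was opened. Put $V_e=V_e^{(0)}$ and $\bar w_e=V_e^{-1}b_e^{(0)}$, and let $\bar p_e$ be $x_e^\top\bar w_e$ clipped to $[0,1]$. Define

$$s_e=x_e^\top V_e^{-1}x_e,\quad \rho_e=\beta\sqrt{s_e},\quad v_e=\bar p_e(1-\bar p_e),\quad \sigma_e^2=v_e+\rho_e+\rho_e^2,\quad h_e=\frac{s_e}{\sigma_e^2}.\tag{1}$$

The weight $\sigma_{e,\tau}$ is the value that $\sigma_e$ had at round $\tau$. All quantities in (1) depend only on the pilot.

**THEOREM 1.** *With probability at least $1-1/T$, for all levels, rounds, coins and folds,*

$$\|\bar w_e-w_e\|_{V_e}\le\beta,\qquad \tfrac12V_e\preceq V_e^{(j)}\preceq\tfrac32V_e .$$

*In particular, $|\bar p_e-p_{e,t}|\le\rho_e$ and $p_{e,t}(1-p_{e,t})\le\sigma_e^2$.*

PROOF. Drop the subscript $e$, and put $\xi^{(j)}=\sum_\tau x_\tau(y_\tau-p_\tau)/\sigma_\tau^2$, summed over fold $j$ as above. Since $\sigma_\tau^2\ge\rho_\tau$, each new term raises $\sqrt{\lambda_{\max}(V)}$ by at most 1. Hence

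$$\lambda I\preceq V\preceq(T+1)^2I.\tag{2}$$

Let $\mathcal G$ be a Euclidean net of the ball of radius $\beta/\sqrt\lambda$, with precision $\beta/(100(T+1))$ and size at most $e^{dL}$. For every $V$ satisfying (2), the points of $\mathcal G$ in the ellipsoid $\{\|\zeta\|_V\le\beta\}$ form a $\beta/50$-net of that ellipsoid in the $V$-norm.

The pilot matrix only grows. So every $\zeta$ in the ellipsoid satisfies $|\zeta^\top x_\tau|\le\rho_\tau$ at all earlier rounds, and therefore

$$|\zeta^\top x_\tau|\le\sigma_\tau^2,\qquad(\zeta^\top x_\tau)^2\le\sigma_\tau^2.\tag{3}$$

Fix $\zeta\in\mathcal G$. For now, keep in all sums only the terms that satisfy (3) and $p_\tau(1-p_\tau)\le\sigma_\tau^2$. These conditions are predictable. Write $A_j=\zeta^\top(V^{(j)}-\lambda I)\zeta$.

A centered variable with $|X|\le1$ satisfies $\mathbb Ee^X\le e^{\mathbb EX^2}$. Apply this to the terms of $\zeta^\top\xi^{(0)}/4$. A symmetric variable satisfies $\mathbb Ee^{X-X^2/2}\le1$. Apply this to the terms of $\pm(A_j-A_0)/10$, which are conditionally symmetric by (P1). Ville's inequality and a union bound show that, with probability at least $1-1/T$, for all $\zeta\in\mathcal G$ and all levels, rounds, coins and folds,

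$$\zeta^\top\xi^{(0)}\le\frac{A_0}4+8dL,\qquad |A_j-A_0|\le\frac{A_j+A_0}{20}+20dL .$$

We now use induction on $t$. If the theorem holds at earlier rounds, no term has been omitted for net points in the current ellipsoid. These points have $A_0\le\beta^2$, so

$$\zeta^\top\xi^{(0)}\le0.26\beta^2,\qquad |A_j-A_0|\le0.13\beta^2 .$$

Passing from the net to the ellipsoid multiplies these bounds by at most $25/24$. This gives the matrix inequalities and $\|\xi^{(0)}\|_{V^{-1}}\le\beta/2$. Finally, $\bar w-w=V^{-1}(\xi^{(0)}-\lambda w)$ and $\|\lambda w\|_{V^{-1}}\le\sqrt\lambda S\le1$. □

We need a second estimate whose errors cancel across coins as independent errors would. Separate regressions do not obviously have this property, since the design of each coin depends on the noise of the others. We instead take one correction step per fold:

$$w_e^{(0)}=\bar w_e,\qquad w_e^{(j)}=w_e^{(j-1)}+V_e^{-1}\big(b_e^{(j)}-V_e^{(j)}w_e^{(j-1)}\big),\qquad \hat w_e=w_e^{(J)}.\tag{4}$$

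**THEOREM 2.** *Fix a level $\ell$ and a round. Let $\gamma\in\mathbb R^m$ be determined by the pilot, and put $W=\sum_e\gamma_e^2s_e$. Outside an event of probability $2Je^{-L}$, the conclusions of Theorem 1 imply*

$$\Big|\sum_e\gamma_e\,x_e^\top(\hat w_e-w_e)\Big|\le C\sqrt{LW}.$$

PROOF. Draw in advance an independent array of coin outcomes for every level and fold, and let each round use the array it is assigned to. This does not change the law of the process. Condition on all fold labels, the arrays of levels below $\ell$, and the pilot array of level $\ell$. By (P2) and induction on time, this fixes the rounds, arms and weights of level $\ell$, as well as $V_e$ and $\gamma$. The arrays of folds $1,\dots,J$ remain independent.

For one coin, put $Q_j=I-V^{-1}V^{(j)}$. By Theorem 1, its operator norm in the $V$-norm is at most $1/2$. Unrolling (4) gives

$$\hat w-w=Q_J\cdots Q_1(\bar w-w)+\sum_{j=1}^JQ_J\cdots Q_{j+1}V^{-1}\big(\xi^{(j)}-\lambda w\big).$$

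The terms that contain no $\xi^{(j)}$ contribute at most

$$\sum_e|\gamma_e|\sqrt{s_e}\,\big(2^{-J}\beta+2\sqrt\lambda S\big)\le3\sqrt W.$$

Fold $j$ contributes $X_j=\sum_e\gamma_ec_{e,j}^\top\xi_e^{(j)}$. The vectors $c_{e,j}$ depend only on the pilot and the folds after $j$, and $\|c_{e,j}\|_{V_e}\le2^{j-J}\sqrt{s_e}$.

Condition also on those later folds, and suppose that these norm bounds hold. Reveal the coins of fold $j$ in the order in which they are read. Then $X_j$ is a sum of martingale differences of size at most $2^{j-J}\sqrt W/\beta$, because $\|x_\tau\|_{V_e^{-1}}\le\sigma_{e,\tau}^2/\beta$. On the event of Theorem 1, its predictable variation is at most

$$\sum_e\gamma_e^2\|c_{e,j}\|^2_{V_e^{(j)}}\le\tfrac32\,4^{j-J}W.$$

Freedman's inequality [11] states that a martingale with increments bounded by $b$ has variation at most $v$ and absolute value above $\sqrt{2vL}+bL$ with probability at most $2e^{-L}$. Outside that event, $|X_j|\le C2^{j-J}\sqrt{LW}$. Sum over $j$. □

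### 4.2 Estimating a cascade

Give each bundle the score

$$z_u=\sqrt{m_u}\,\max_{e\in E_u}s_e+\frac1{\sqrt{m_u}}\sum_{e\in E_u}h_e.\tag{5}$$

Let $Z$ be the total score of the bundles that rule $a$ opens. The *width* of $a$ under $p$ is

$$\Phi(a,p)=\mathbb E_p\,\varphi(Z),\qquad \varphi(Z)=\min\{1,\sqrt{LZ}+\Lambda Z\}.$$

Let $a'$ follow $a$, but stop with payoff zero just before its total score would exceed $1/\Lambda$. Let $Z'$ be the total score of $a'$. If $a'$ stops early then $\varphi(Z)=1$, and otherwise $Z=Z'$. Thus $\varphi(Z)$ is a function of the transcript of $a'$, and

$$6\beta^2\sum_{e\text{ read by }a'}h_e\le\Lambda Z'\le\varphi(Z),\qquad\sqrt{LZ'}\le\varphi(Z).\tag{6}$$

Every bundle that $a'$ can open has $z_u\le1/\Lambda$. Its coins therefore satisfy

$$\rho_e\le m_u^{-1/2}\le 1.\tag{7}$$

Call $p\in[0,1]^m$ *plausible* if $|p_e-\bar p_e|\le\rho_e$ for all $e$.

**LEMMA 1.** *If $p$ is plausible, then $\Phi(a,p)$ and $\Phi(a,\bar p)$ are within a factor 16 of each other.*

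PROOF. The squared Hellinger distance between the two laws of coin $e$ is

$$H_e^2=(\sqrt{p_e}-\sqrt{\bar p_e})^2+(\sqrt{1-p_e}-\sqrt{1-\bar p_e})^2\le\min\{\rho_e^2/v_e,\,2\rho_e,\,2\}\le6\beta^2h_e .$$

Let $P$ and $\bar P$ be the laws of the transcript of $a'$. Let $G$ be its law when each coin follows the normalized geometric mean of its two laws. Then $\sqrt{P\bar P}=G\Pi$, where $\Pi$ is the product of $1-H_e^2/2$ over the coins read. By (6), $1-\Pi\le\varphi(Z)/2\le1/2$. Summing over transcripts,

$$\sum(\sqrt P-\sqrt{\bar P})^2=2\sum G(1-\Pi)\le2\sum\sqrt{P\bar P}\,\varphi(Z)\le2\alpha\bar\alpha,$$

where $\alpha^2=\Phi(a,p)$ and $\bar\alpha^2=\Phi(a,\bar p)$. Since $0\le\varphi\le1$, the triangle inequality shows that the left side is at least $(\alpha-\bar\alpha)^2$. Hence $\alpha$ and $\bar\alpha$ are within a factor $2+\sqrt3<4$. □

We estimate the payoff by a first-order correction of the pilot:

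$$\hat f(a)=f(a',\bar p)+\sum_e\gamma_e\,(x_e^\top\hat w_e-\bar p_e),\qquad\gamma=\nabla_p f(a',\bar p).\tag{8}$$

**LEMMA 2.** *There is an absolute constant $C_0\ge1$ such that, with probability at least $1-2/T$, Theorem 1 holds and*

$$|\hat f(a)-f(a,p_t)|\le C_0B\,\Phi(a,\bar p)$$

*for all levels, rounds and arms.*

PROOF. Apply Theorem 2 to the gradient in (8) for every level, round and arm, and take a union bound. Write $p=p_t$, which is plausible. We bound three errors.

*Truncation.* We have $|f(a,p)-f(a',p)|\le B\Phi(a,p)\le16B\Phi(a,\bar p)$.

*Linearization.* We claim that

$$|f(a',p)-f(a',\bar p)-\gamma^\top(p-\bar p)|\le CB\,\Phi(a,\bar p).\tag{9}$$

Only coins that $a'$ can read matter. Call such a coin *regular* if $v_e\ge2\rho_e$. By (7), an irregular coin has $\sigma_e^2\le4\rho_e$, that is, $\rho_e\le4\beta^2h_e$.

Let $p^\circ$ agree with $p$ on regular coins and with $\bar p$ on the others. By coupling the coins, $|f(a',p)-f(a',p^\circ)|$ is at most $B$ times the expected sum under $p$ of $\rho_e$ over the irregular coins read. The irregular part of $\gamma^\top(p-\bar p)$ obeys the same bound under $\bar p$. Both are at most $CB\Phi(a,\bar p)$, by (6) and Lemma 1.

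Now put $\delta=p^\circ-\bar p$ and $p'=\bar p+\theta\delta$ for $\theta\in[0,1]$. Regular coins satisfy $p'_e(1-p'_e)\ge v_e/2\ge\sigma_e^2/4$. For these coins let

$$\chi_e=\frac{\delta_e(y_e-p'_e)}{p'_e(1-p'_e)}.$$

The second derivative in $\theta$ of the probability of a transcript equals that probability times $(\sum\chi_e)^2-\sum\chi_e^2$, where the sums run over the regular coins read. The $\chi_e$ are martingale differences, so

$$\Big|\frac{d^2}{d\theta^2}f(a',p')\Big|\le2B\,\mathbb E_{p'}\sum\chi_e^2\le8B\,\mathbb E_{p'}\sum\beta^2h_e\le CB\,\Phi(a,\bar p).$$

Taylor's theorem proves (9).

*Noise.* The remaining error is $\sum_e\gamma_ex_e^\top(\hat w_e-w_e)$, whose size is at most $C\sqrt{LW}$. Let $q_u$ be the probability under $\bar p$ that $a'$ opens $E_u$. This event does not depend on the coins of $E_u$, and off this event neither does the payoff. So the conditional mean payoff given those coins ranges over an interval of length at most $Bq_u$. This fact and Bessel's inequality give

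$$|\gamma_e|\le Bq_u\quad(e\in E_u),\qquad\sum_{e\in E_u}v_e\gamma_e^2\le B^2q_u^2 .\tag{10}$$

Suppose $q_u>0$. If $v_e\ge m_u^{-1/2}$, then $s_e\le v_e\sqrt{m_u}\max_{e'\in E_u}s_{e'}$, and we use the second bound in (10). Otherwise (7) gives $s_e=\sigma_e^2h_e\le3h_e/\sqrt{m_u}$, and we use the first. Therefore

$$W\le3B^2\sum_uq_u^2z_u\le3B^2\big(\mathbb E_{\bar p}\sqrt{Z'}\big)^2.$$

The last step is Jensen's inequality for the Euclidean norm of the vector $(\sqrt{z_u}\,\mathbf 1\{E_u\text{ opened}\})_u$. By (6), $\sqrt{LW}\le\sqrt3B\Phi(a,\bar p)$. □

The algorithm explores while some surviving arm is wide, and eliminates arms otherwise. Ties are broken in a fixed order. Since widths depend only on the pilot, (P1) and (P2) hold.

**Algorithm 1** CasBandits, at round $t$

1. Set $\mathcal A=\mathcal A_t$.
2. For $\ell=1,\dots,\lceil\log_2T\rceil$, using the data of level $\ell$:
   - If some $a\in\mathcal A$ has $\Phi(a,\bar p)>2^{-\ell}$, play it. Give the round level $\ell$ and a uniform fold, record the weights (1), and end the round.
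   - Otherwise keep only the $a\in\mathcal A$ with $\hat f(a)\ge\max_{\mathcal A}\hat f-2C_0B2^{-\ell}$.
3. If no arm has been played, play any $a\in\mathcal A$ and discard its transcript.

## 5. REGRET ANALYSIS

**THEOREM 3.** *Algorithm 1 satisfies*

$$\mathcal R_T\le CB\Big(L^3\sqrt{NdT}+L^4\sqrt\Delta\,Nd\,(d+D)\Big).$$

PROOF. On the event of Lemma 2, an optimal arm is never eliminated, and every arm that reaches level $\ell$ has gap at most $8C_0B2^{-\ell}$. An arm played at that level has $2^{-\ell}<\Phi(a_t,\bar p)\le16\Phi(a_t,p_t)$. Step 3 and the failure event cost $O(B)$ in total. By (P1),

$$\mathcal R_T\le CB+CB(J+1)\sum_\ell\mathbb E\sum_{t\text{ in the pilot of level }\ell}\varphi(Z_t),\tag{11}$$

where $Z_t$ is the realized score. We bound the inner sum deterministically.

Write $s_u^*=\max_{e\in E_u}s_e$. Define $U_u$ in the same way as $V_e$, with $1+2\beta^2s^*_{u,\tau}$ in place of $\sigma_{e,\tau}^2$. Since $\sigma_e^2\le1+2\beta^2s_u^*$, we have $U_u\preceq V_e$ for every $e\in E_u$. Hence $x_{u,t}^\top U_u^{-1}x_{u,t}\ge s_u^*$.

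Let $\Psi_t$ be the value of

$$\sum_u\Big(\sqrt{m_u}\,\log\det\frac{U_u}\lambda+\frac1{\sqrt{m_u}}\sum_{e\in E_u}\log\det\frac{V_e}\lambda\Big)$$

when the matrices include all pilot rounds before $t$, whether or not their transcripts have arrived. This potential is nondecreasing and is zero for $t\le1$. The argument for (2) shows that it is at most $2NdL$.

Call round $t$ *calm* if $\Psi_t-\Psi_{t-D}\le\Delta^{-1/2}$. At most $2D\sqrt\Delta\,NdL$ rounds are not calm. In a calm round, the pending transcripts raise each log-determinant by at most 1. So each up-to-date matrix is at most 3 times its delayed version.

Consequently, opening $E_u$ in a calm pilot round raises $\log\det V_e$ by at least $\log(1+h_e/3)\ge ch_e$, since $h_e\le\beta^{-2}$. It raises $\log\det U_u$ by at least

$$\log\Big(1+\frac{s_u^*}{3(1+2\beta^2s_u^*)}\Big)\ge c\min\{s_u^*,\beta^{-2}\}.$$

With $Y_t=\min\{Z_t,1/\Lambda\}$, definition (5) now gives $\Psi_{t+1}-\Psi_t\ge cY_t$. Thus $\sum Y_t\le CNdL$ over the calm pilot rounds. Since $\varphi(Z_t)\le\sqrt{LY_t}+\Lambda Y_t$, the Cauchy–Schwarz inequality yields

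$$\sum_t\varphi(Z_t)\le CL\sqrt{NdT}+C\Lambda NdL+2D\sqrt\Delta\,NdL .$$

Substitute this in (11). There are $O(L)$ levels and $O(L)$ folds. □

Up to logarithms, the first term dominates once $T\ge\Delta Nd(d+D)^2$.

The lower bounds of Theorems 4 and 5 hold with no delay and a known network. All users share one context, drawn i.i.d. from a known distribution. Contexts will have entries in $[0,1]$ and coefficients will have entries in $[-2,2]$, so $S=2d$ suffices after rescaling. We use the following form of Assouad's argument [20].

**LEMMA 3.** *Let the context be uniform on $n$ values, and let environments be indexed by $\theta\in\{\pm1\}^n$. Write $\theta^i$ for $\theta$ with entry $i$ flipped. Let $X^{+1}$ and $X^{-1}$ be disjoint sets of seeds. Suppose that:*

*(a) in context $i$, every seed outside $X^{\theta_i}$ has gap at least $\Gamma$;*

*(b) for every $\theta$, context and seed, the transcript laws satisfy $\sum_i\mathrm{KL}(P_\theta\|P_{\theta^i})\le n/(2T)$.*

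*Then every learner has $\mathcal R_T\ge\Gamma T/4$ in some environment.*

PROOF. By the chain rule and Pinsker's inequality, the total variation distance between the histories under $\theta$ and $\theta^i$ is at most $1/2$ on average over $i$. The probabilities of choosing from the correct set in context $i$, under $\theta$ and under $\theta^i$, sum to at most 1 plus this distance. The current context is independent of the history. So, for uniform $\theta$, the learner chooses from the correct set with probability at most $3/4$ in each round. □

**THEOREM 4.** *Let $K$ exceed an absolute constant, let $2\le m_u\le K-1$ be arbitrary, and let $d\ge3\log_2K$ and $T\ge Nd$. There is a fixed network in which user $u$ has at most $m_u$ followers, and on which every learner for the relation model has worst-case regret at least $cK\sqrt{NdT}$.*

PROOF. Let $M=G^2$ be the largest power of 4 that is at most $K/10^4$, and let $A=1000M$. The network consists of two disjoint copies of the structure below. All other users are isolated.

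Each copy has $M$ *senders*. To obtain them, take the $2M$ users with the largest bounds $m_u$, pair them in sorted order, and put one member of each pair in each copy. For pair $u$, let $g_u$ be the largest power of 2 whose square is at most $M$ and at most both bounds of the pair.

These $2M$ users carry a constant fraction of $N$. Using the smaller bound of each pair loses a factor 2 and an additive $\sqrt K$, and capping at $M$ loses a constant factor. Hence $cN\le\sum_ug_u\le N$.

One copy contains the following.

- There are two *audiences*, each a directed path of $A$ users.
- A *source* points to the head of the first audience and to the root of a binary tree whose leaves are the senders.
- There are $G$ rows of $G$ *receivers*, with rows numbered from 0. Sender $u$ points to the first $g_u$ receivers in each of the first $g_u$ rows.
- The receivers of row $i$ point to the start of a private chain of $\log_2G$ relations, which ends at the head of the second audience.

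The context is a uniform triple $(u,i,j)$ with $0\le i<g_u$ and $1\le j\le d'$, where $d'=d-\frac32\log_2M\ge d/2$. It is encoded by the bits of $u$, the bits of $i$, and the $j$th unit vector of $\mathbb R^{d'}$. The last block sums to 1, so affine functions of the bits are linear in the context. There are $n=d'\sum_ug_u$ contexts.

Each tree or chain relation has probability equal to a bit or its complement. They are chosen so that the tree leads exactly to sender $u$ and only the chain of row $i$ conducts. Relations leaving senders are described next, and all other relations have probability 1.

Let $\varepsilon=\sqrt{n/(160T)}\le1/2$. In context $(u,i,j)$, a relation from sender $u'$ to row $i'$ has probability

$$\frac{1\pm\varepsilon\theta_{u',i',j}}{2g_{u'}}+\frac{\operatorname{dist}(i,i')}4 ,\tag{12}$$

with opposite signs in the two copies. Here $\operatorname{dist}$ is the fraction of the last $\log_2g_{u'}$ bits in which $i$ and $i'$ differ, and is zero if $g_{u'}=1$. Expression (12) is linear in the context and is at most $3/4$.

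*Condition (a).* Write $g=g_u$. A source reaches its second audience with probability

$$P_\pm=1-\Big(1-\frac{1\pm\varepsilon}{2g}\Big)^g,$$

where $+$ refers to the copy favored by $\theta_{u,i,j}$. We have $P_->1/5$ and $P_+-P_-\ge\varepsilon/4$. A copy has at most $5M$ users outside its audiences, and every seed other than the source reaches at most one audience. So the source is the best seed in each copy.

Between the copies, the $g^2$ relations of sender $u$ differ by $\varepsilon/g$ each. Each of them affects at most $2+\log_2G$ users outside the audiences. The values of the two sources therefore differ by at least $\varepsilon A/4-2M\varepsilon\ge\varepsilon A/5$. Condition (a) holds with the two copies as $X^{\pm1}$ and $\Gamma=\varepsilon A/5$.

*Condition (b).* Any seed activates at most one sender. Let that sender have $g=2^k$ rows. Flipping the relevant sign of one row changes $g$ coins by $\varepsilon/g$ each. We use $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$.

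The row at distance zero has probabilities at least $1/(4g)$ and contributes at most $16\varepsilon^2$. Any other row contributes at most $16\varepsilon^2/(g\operatorname{dist})$. Over those rows,

$$\sum\frac1{\operatorname{dist}}=\sum_{r=1}^k\binom kr\frac kr\le2k\sum_{r=0}^k\binom kr\frac1{r+1}\le4g .$$

The total is at most $80\varepsilon^2=n/(2T)$. Lemma 3 gives regret at least $\varepsilon AT/20\ge cK\sqrt{NdT}$. □

## 6. PRACTICAL ISSUES

### 6.1 Dynamic network

In the user model the network enters only through the rules. Theorem 3 therefore allows a different directed or undirected network at every round, and gives

$$\mathcal R_T=\tilde O\big(K^{3/2}\sqrt{dT}+K^2d(d+D)\big).$$

The relation model keeps the lists of possible followers fixed. If these lists change, each relation can be made its own bundle, and the theorem applies with $N=m$.

The delay term in the user model cannot be improved.

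**LEMMA 4.** *In the user model with user-specific contexts, $S\ge\sqrt d$, $K\ge6$ and $T\ge Kd(D+1)$, every learner has worst-case regret at least $cK^2dD$.*

PROOF. Let $n=\lfloor K/6\rfloor$. Each of two copies has two paths of $n$ users who always like the content. It also has $n$ gate users, each adjacent to the first user of both paths. Matching gates in the two copies have complementary, uniformly random vectors in $\{0,1\}^d$.

Devote a block of $D+1$ rounds to each pair of matching gates and each coordinate $j$. During the block these two gates have the $j$th unit vector as context, and all other gates have context zero. One copy then offers payoff $2n+1$ and the other at most $n$. No transcript identifying the better copy arrives before the block ends. The expected regret is at least $n/2$ in each of $nd(D+1)$ rounds. □

### 6.2 Static network

Fang and Tao suggested that fixed structures might allow more efficient learning. Undirected networks are a natural candidate, because a cascade that reaches a large audience also exposes everyone adjacent to it. We show that a constant number of features removes this advantage. The proof builds a network of linear size that reads the context and exposes only the relevant user.

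**THEOREM 5.** *Let $K$ exceed an absolute constant, $d\ge6$ and $T\ge Kd$. There is a fixed undirected planar network of maximum degree three on which every learner for the user model has worst-case regret at least $cK^{3/2}\sqrt{dT}$.*

PROOF. Call a user who always likes the content a *junction*. We build series-parallel networks whose two terminals are junctions. Such a network *conducts* if its terminals are joined by users whose coins are 1.

*Thresholds.* Put two copies of a network in series, and two such pairs in parallel. This maps its conduction probability $p$ to $\mu(p)=1-(1-p^2)^2$. The map is increasing and moves every point of $(0,1)$ other than $\psi=(\sqrt5-1)/2$ away from $\psi$. Moreover,

$$\mu'(\psi)>3/2,\qquad\mu(p)\le2p^2,\qquad1-\mu(1-p)\le4p^2 .$$

Let $z\in[0,1]$ be a feature and $z_0\in[-0.1,1.1]$. Start from one user of probability $\psi\pm(z-z_0)/4$ between two junctions, and iterate $\log_{3/2}(1/\delta)+\log_2\log(1/\eta)+O(1)$ times. The result tests whether $z>z_0$, or whether $z<z_0$, with error at most $\eta$ whenever $|z-z_0|\ge\delta$. Its size is $O(\delta^{-3.42}\log^2(1/\eta))$.

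*Switches.* Put $r=5/11$, and encode $b\in\{0,1\}^k$ by the feature

$$z=(1-r)\sum_{i=1}^kb_ir^{i-1}.$$

The first $i$ digits confine $z$ to one of $2^i$ intervals, which are at least $r^i/5$ apart. Two thresholds in series, with $\delta=r^i/10$, test membership in one interval. Placing $2^{i-1}$ such tests in parallel gives a *switch* that tests the value of $b_i$.

Give each threshold error $4^{-i}/2000$. The switch then has error at most $2^{-i}/2000$. Since $r^{-3.42}<15$, its size is $O(i^230^i)=O(31^i)$.

*The network.* Five features encode $5k$ digits, and hence one of $M=32^k$ addresses. Take a binary tree of depth $5k$ whose leaves are the addresses, and replace each edge by the switch for its digit value. Starting from the root, test the five digits of index $k$ first, then those of index $k-1$, and so on. The expensive switches are then the rare ones. At most $64M/32^i$ switches have index $i$, so the total size is $O(M\sum_i(31/32)^i)=O(M)$.

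Take two mirror images of this tree, and join each pair of matching leaves through a *gate* user. The graph is planar. Replace each junction of high degree by a path of junctions, respecting the cyclic order of its edges. This gives maximum degree three without changing which users are connected, and we regard each such path as one junction.

Let $C_2M$ bound the size of this core. Attach to each of the two roots an audience, which is a path of $A=1000C_2M$ junctions. The network consists of two copies of the whole structure, with $k$ as large as $K$ permits. The remaining users are isolated and never like the content.

The context consists of the five features of a uniform address $g$ and an independent uniform standard basis vector of $\mathbb R^{d-5}$, of index $j$. Thus $n=M(d-5)$. In that context, gate $g'$ has probability $\frac12\pm\varepsilon\theta_{g',j}$, with opposite signs in the two copies, where $\varepsilon=10^{-3}\sqrt{n/T}\le10^{-3}$.

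*Condition (b).* Fix the context, and call a switch *on* if it is meant to conduct. Each internal tree node has exactly one on switch to a child. The on switches and the gates therefore partition the nodes of the two trees into $M$ *lines*, each containing one gate. The *main line* contains gate $g$ and both roots. All its switches conduct with probability at least $0.99$.

A line meets at most one off switch at each depth of each tree. The conduction probabilities of those switches sum to at most $10\sum_i2^{-i}/2000\le1/200$. Say that a line *leaks* to another if a chain of lines and conducting off switches joins them. By counting paths, each line leaks to at most $0.01$ other lines in expectation.

A seed reaches at most two lines before crossing a whole off switch. So it exposes at most 3 gates in expectation, whatever the gate probabilities are. Each exposed gate contributes divergence at most $17\varepsilon^2$, which gives (b).

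*Condition (a).* Let $\pi$ be the vector of gate probabilities in one copy. Let $F_a(\pi)$ be the expected number of roots reached from seed $a$. The value of $a$ is $AF_a(\pi)$ plus at most $C_2M$ likes in the core. Changing each gate probability by at most $2\varepsilon$ changes a coupled cascade with probability at most $6\varepsilon$.

Let $\pi^-$ be the vector of the copy in which gate $g$ has probability $\frac12-\varepsilon$, and let $\pi^+$ be that of the other copy. Let $a$ be a best seed under $\pi^-$. Seeding a root gives $F\ge1.49$, so $F_a(\pi^-)\ge1.48$. Hence $F_a\ge1.4$ on the segment from $\pi^-$ to $\pi^+$. On this segment, $a$ reaches a root with probability at least $0.7$. In particular, $a$ is not a gate.

With probability at least $0.68$, seed $a$ reaches a root, the switches of the main line conduct, and the main line does not leak. In that case $a$ reaches exactly one root if the coin of gate $g$ is set to 0, and both roots if it is set to 1. Thus $\partial F_a/\partial\pi_g\ge0.68$.

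Another gate can matter only if the main line leaks to its line. So the other partial derivatives sum to at most $0.02$, and $F_a(\pi^+)-F_a(\pi^-)\ge\varepsilon$. The expected number of likes in the core changes by at most $6\varepsilon C_2M$.

The favored copy therefore beats every other seed by at least $\Gamma=\varepsilon A/2$. Lemma 3 gives regret at least $\varepsilon AT/8\ge cK^{3/2}\sqrt{dT}$. □

### 6.3 Running time

Exact cascade expectations are not needed. Each of $\Phi(a,\bar p)$, $f(a',\bar p)$ and $\gamma_e$ is the mean of a bounded function of one or two simulated cascades. On the event of Theorem 1, the multipliers of $\gamma_e$ in (8) are polynomially bounded.

Polynomially many simulations therefore give every $\Phi$ within $1/(4T)$ and every $\hat f$ within $B/T$, with probability at least $1-1/T$. Independent simulation randomness preserves (P1) and (P2). After enlarging $C_0$, Theorem 3 holds as stated, and in both models the running time is polynomial in $K$, $d$, $S$ and $T$.

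## 7. CONCLUSION AND FUTURE WORK

We determined the long-horizon minimax regret of networked bandits when invoked users invoke others. With coefficients attached to users, it is $K^{3/2}\sqrt{dT}$, and a fixed planar network of bounded degree does not reduce it. With coefficients attached to relations, each user counts as the square root of her number of followers. This gives $K^{7/4}\sqrt{dT}$ when the network is unknown.

Our bounds match up to logarithmic factors once $T\ge\Delta Nd(d+D)^2$. The rates at shorter horizons, and in dimensions below those of Theorems 4 and 5, are not determined here. Nor do we treat contexts that react to past cascades, or feedback that reports only the total number of likes.

## 8. REFERENCES

[1] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. In *NIPS*, 2011.

[2] N. Agarwal, B. Bullins, and E. Hazan. Second-order stochastic optimization for machine learning in linear time. *JMLR*, 18, 2017.

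[3] P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 3, 2002.

[4] N. Barbieri, F. Bonchi, and G. Manco. Topic-aware social influence propagation models. In *ICDM*, 2012.

[5] W. Chen, Y. Wang, Y. Yuan, and Q. Wang. Combinatorial multi-armed bandit and its extension to probabilistically triggered arms. *JMLR*, 17, 2016.

[6] V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 21, 2018.

[7] W. Chu, L. Li, L. Reyzin, and R. E. Schapire. Contextual bandits with linear payoff functions. In *AISTATS*, 2011.

[8] M. Fang and D. Tao. Networked bandits with disjoint linear payoffs. In *KDD*, 2014.

[9] D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

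[10] D. J. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. In *ICML*, 2020.

[11] D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3, 1975.

[12] B. Howson, C. Pike-Burke, and S. Filippi. Delayed feedback in generalised linear bandits revisited. In *AISTATS*, 2023.

[13] T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.

[14] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In *KDD*, 2003.

[15] J. Khim, V. Jog, and P.-L. Loh. Adversarial influence maximization. arXiv:1611.00350, 2019.

[16] X. Liu, J. Zuo, S. Wang, J. C. S. Lui, M. Hajiesmaili, A. Wierman, and W. Chen. Contextual combinatorial bandits with probabilistically triggered arms. In *ICML*, 2023.

[17] X. Liu, J. Zuo, S. Wang, C. Joe-Wong, J. C. S. Lui, and W. Chen. Batch-size independent regret bounds for combinatorial semi-bandits with probabilistically triggered arms or independent arms. In *NeurIPS*, 2022.

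[18] E. F. Moore and C. E. Shannon. Reliable circuits using less reliable relays. *Journal of the Franklin Institute*, 262, 1956.

[19] L. G. Valiant. Short monotone formulae for the majority function. *Journal of Algorithms*, 5, 1984.

[20] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[21] Q. Wang and W. Chen. Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. In *NIPS*, 2017.

[22] Z. Wen, B. Kveton, M. Valko, and S. Vaswani. Online influence maximization under independent cascade model with semi-bandit feedback. In *NIPS*, 2017.

[23] D. Zhou and Q. Gu. Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. In *NeurIPS*, 2022.
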